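# CONNECTED CONTOURS FORCE CONVERGENCE FOR TYPE D STATISTICAL DEPTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

> A Type D depth of a point in $\mathbf R^d$ is the least probability of a set containing it, among the closed sets of a given class. We assume that the class satisfies conditions D1–D3 of Zuo and Serfling and separates points. If the depth region of every two-point sample is connected, then the sample depth is uniformly strongly consistent for every distribution. If the sample regions are also bounded, then the class has Vapnik–Červonenkis dimension at most $d+1$, every nonempty region is a retract of $\mathbf R^d$, and every distribution has a point of depth at least $1/(d+1)$. Among these depths with connected regions, only the halfspace depth is invariant under Euclidean isometries. For $d\ge3$, those with bounded regions that satisfy two incidence conditions are halfspace depths in other coordinates.

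*AMS subject classifications.* Primary 62H12; secondary 62G20, 52A01.

*Key words and phrases.* Depth contours, Type D depth, halfspace depth, connectedness, VC dimension, almost sure convergence.

## 1. Introduction

A depth function $D(\cdot;F)$ ranks the points of $\mathbf R^d$ by their centrality under a distribution $F$. It is usually read through its regions $D^\alpha(F)=\{x:D(x;F)\ge\alpha\}$, $\alpha>0$, and their boundaries, the contours. Zuo and Serfling (2000b) set out two requirements for general depth functions and arbitrary distributions: the regions should have a simple structure, and their sample versions should converge. The general family for which they treat both consists of the *Type D* depths

$$D(x;F)=\inf\{F(C):x\in C\in\mathscr C\},\tag{1}$$

where $\mathscr C$ is a class of closed sets [see also Small (1987) and Zuo and Serfling (2000a)]. Closed halfspaces give the depth $HD$ of Tukey (1975).

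The two requirements have been handled separately. Convergence of (1) is obtained by assuming a Vapnik–Červonenkis (VC) or entropy condition, as in Theorem B.2 of Zuo and Serfling (2000b) and in Dai and Lopez-Pintado (2023). Convergence of contours is then deduced from that of the depth [He and Wang (1997), Dyckerhoff (2016)]. Connectedness is asserted, in Theorem 3.2 of Zuo and Serfling (2000b), to follow from three mild conditions D1–D3 when the members of $\mathscr C$ are connected. That assertion is incorrect (Example 2.4).

We show that connectedness is a strong property, strong enough to imply convergence. Throughout, $\mathscr C$ satisfies D1–D3 and separates points. No smoothness, parametrization or measurability of the class is assumed.

Section 3 treats structure. If sample regions are bounded and those of two-point samples are connected, then all nonempty regions are contractible. Moreover, the classical bounds for halfspace depth on VC dimension, maximal depth and breakdown [Donoho and Gasko (1992)] hold with the same constants (Theorems 3.1–3.2). Adding invariance or incidence conditions gives two characterizations of halfspace depth (Theorems 3.3–3.4).

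Section 4 treats convergence. Connectedness gives uniform consistency for every $F$ (Theorem 4.1), and boundedness adds the distribution-free rate $\sqrt{d/n}$ (Theorem 4.2). A version holds on finite-dimensional, locally compact metric spaces (Theorem 4.3).

The closest earlier results belong to topological convexity. Van de Vel (1983, 1993) obtains retraction properties and bounds on Helly and Radon numbers when convex sets are connected. He assumes the Kakutani separation property for pairs of disjoint convex sets, which is not available here. For general set systems, Goaoc et al. (2017) and Patáková (2020) bound these numbers by controlling homology up to about dimension $d/2$. Our main step derives connectivity in all dimensions from ordinary connectedness and the separation of pairs of *points*. The route from there, through the topological Radon theorem to the VC dimension, is familiar; for its last step see Moran and Yehudayoff (2020).

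Conditions and examples are in Section 2. The theorems are proved in Appendix A, using a topological result established in Appendix B.

## 2. Type D depth functions

A sample is a finite list of points, with repetitions allowed. Its empirical distribution is $\widehat F_n$, and we write $D_n=D(\cdot;\widehat F_n)$ and $D_n^\alpha=D^\alpha(\widehat F_n)$. For a set $C$, let $C^\circ$, $C^c$ and $\partial C$ be its interior, complement and boundary, and put $C^*=\overline{C^c}=(C^\circ)^c$.

DEFINITION 2.1. A class $\mathscr C$ of closed sets is *admissible* if it satisfies the following.

- **D1.** If $C\in\mathscr C$, then $C^*\in\mathscr C$.
- **D2.** If $C\in\mathscr C$ and $x\in C^\circ$, then $x\in\partial C_1$ for some member $C_1\subset C^\circ$.
- **D3.** If $x\in C\in\mathscr C$ and $C$ misses a finite set $S$, then $x\in C_1^\circ$ for some member $C_1$ that misses $S$.
- **D4.** If $x\ne y$, then some member contains $x$ but not $y$.

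D1 and D2 are part of the definition of Type D depth. D3 is equivalent to the condition of that name in Zuo and Serfling (2000b), imposed on all samples. Only D4 is additional.

The largest region of a sample with set of values $S$ is

$$R(S)=D_n^{1/n}=\{x:\text{every member containing }x\text{ meets }S\}.$$

We call $R(x,y)=R(\{x,y\})$ a *two-point region*. By D3 every $R(S)$ is closed, and D4 says that $R(\{y\})=\{y\}$. The empty set is regarded as connected.

The first three examples are admissible and have bounded, connected sample regions.

EXAMPLE 2.1. Take the closed halfspaces whose normals lie in a symmetric spanning set. This covers halfspace depth, coordinatewise depth and, with spanning directions, the random Tukey depth of Cuesta-Albertos and Nieto-Reyes (2008).

EXAMPLE 2.2. Take the preimages of closed halfspaces under a homeomorphism $T$ of $\mathbf R^d$ onto an open convex subset of $\mathbf R^d$. Then $D(x;F)=HD(Tx;F\circ T^{-1})$.

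EXAMPLE 2.3. Put $x_0=0$. For $a\in\mathbf R^{d+1}$ and nonempty $I\subsetneq\{0,\dots,d\}$, take the tropical halfspace [Joswig (2005)]

$$\Big\{x:\max_{i\in I}(x_i+a_i)\ge\max_{j\notin I}(x_j+a_j)\Big\}.$$

If such a set misses $x$ and $y$, it misses the path $z_i(t)=\max(x_i,y_i+t)-\max(0,t)$ that joins them. Hence all regions are connected.

Admissibility alone gives neither connectedness nor convergence.

EXAMPLE 2.4. For $d\ge2$, take all closed balls of positive radius and the closures of their complements. The class is admissible and its members are connected, yet $R(S)=S$. This contradicts Theorem 3.2 of Zuo and Serfling (2000b), whose proof treats an intersection of connected sets as connected.

EXAMPLE 2.5. In $\mathbf R^2$, take the closed vertical halfplanes and the sets $\{x_2\ge c+g(x_1)\}$ and $\{x_2\le c+g(x_1)\}$. Here $c\in\mathbf R$, and $g\ge0$ is continuous and vanishes outside a subset of $[1,2]$ of measure at most $1/2$. This class is admissible and has bounded sample regions.

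Let $F$ be uniform on $([-2,-1]\cup[1,2])\times[-1,1]$. Then $D(0;F)\ge3/8$. But narrow spikes of $g$ can exclude all observations in the right strip, so $\limsup D_n(0)\le1/4$ almost surely.

## 3. Structure of depth regions

Samples of size two decide the topology of all regions.

THEOREM 3.1. *Let $\mathscr C$ be admissible, with bounded sample regions. The following are equivalent.*

(a) *$R(x,y)$ is connected for a dense set of pairs $(x,y)\in\mathbf R^{2d}$.*

(b) *$D^\alpha(F)$ is connected for every $F$ and $\alpha>0$.*

(c) *For every $F$ and $\alpha>0$, the region $D^\alpha(F)$ is empty or is a compact retract of $\mathbf R^d$.*

(d) *Any two distinct points $x=\gamma(0)$ and $y=\gamma(1)$ are joined by an arc $\gamma$ such that, for every $F$,*

$$D(\gamma(s);F)\ge\min\{D(x;F),D(\gamma(t);F)\},\qquad0\le s\le t\le1.$$

REMARKS 3.1. (i) By (c), connected regions are automatically contractible, so they have no holes of any dimension.

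(ii) If $x$ is a deepest point, (d) says that depth is nonincreasing along curves leaving $x$. Monotonicity along rays is the usual sufficient condition for connectedness. Here its curved form is also necessary.

(iii) If (a) fails, two observations from any positive density have a disconnected region with positive probability.

The VC dimension of $\mathscr C$ is the largest size of a finite set all of whose subsets are picked out by members of $\mathscr C$.

THEOREM 3.2. *Let $\mathscr C$ be admissible, with bounded sample regions and connected two-point regions. Then:*

(i) *The VC dimension of $\mathscr C$ is at most $d+1$.*

(ii) *Every distribution has a point of depth at least $1/(d+1)$.*

(iii) *If $m<n/d$ arbitrary points are added to a sample $S$ of size $n$, every deepest point of the enlarged sample lies in $R(S)$. Thus the deepest points have addition breakdown point at least $1/(d+1)$.*

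Halfspace depth shows that (i) and (ii) are sharp. The next two results single it out.

THEOREM 3.3. *Let $\mathscr C$ be admissible, with connected two-point regions.*

(i) *Suppose the sample depth is invariant under $x\mapsto b-x$ for every $b\in\mathbf R^d$. Then there is a set $N$ of unit vectors such that, for all $x$ and $F$,*

$$D(x;F)=\inf_{u\in N}F\{y:u'y\ge u'x\}.$$

(ii) *If the sample depth is invariant under all Euclidean isometries, then $D=HD$.*

Translation invariance is not enough when $d\ge2$: take $T(x)=(e^{x_1},\dots,e^{x_d})$ in Example 2.2.

Call a nonempty boundary $\partial C$, $C\in\mathscr C$, a *wall*.

THEOREM 3.4. *Let $d\ge3$, and let $\mathscr C$ be as in Theorem 3.2. Assume:*

- **L1.** *Any $d$ points lie on a wall.*
- **L2.** *A wall containing $x$ but not $y$ meets $R(x,y)$ only at $x$.*

*Then there is a homeomorphism $T$ of $\mathbf R^d$ onto an open convex subset of $\mathbf R^d$ such that $D(x;F)=HD(Tx;F\circ T^{-1})$ for all $x$ and $F$.*

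REMARK 3.2. Conversely, Example 2.2 satisfies L1 and L2. The theorem fails for $d=2$, as the halfplanes of the non-Desarguesian Moulton plane show. Its proof is a reduction to the embedding theorem of Cantwell and Kay (1978).

## 4. Convergence of sample depth contours

Now let the sample be i.i.d. from $F$. We set $D^\beta(F)=\mathbf R^d$ for $\beta\le0$.

THEOREM 4.1. *Let $\mathscr C$ be admissible, with connected two-point regions. For every $F$, the function $D(\cdot;F)$ is upper semicontinuous and*

$$\sup_x|D_n(x)-D(x;F)|\to0\quad a.s.$$

*Hence, almost surely, for every $\varepsilon>0$ and all large $n$,*

$$D^{\alpha+\varepsilon}(F)\subset D_n^\alpha\subset D^{\alpha-\varepsilon}(F)\quad\text{for all }\alpha>0.\tag{2}$$

THEOREM 4.2. *Suppose in addition that the sample regions are bounded.*

(i) *There is an absolute constant $c$ such that, for all $F$, $n$ and $t>0$, with probability at least $1-e^{-2t^2}$,*

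$$\sup_x|D_n(x)-D(x;F)|\le\frac{c\sqrt d+t}{\sqrt n}.$$

*On this event, (2) holds with $\varepsilon$ equal to the right side.*

(ii) *Given $F$, for all but countably many $\alpha\in(0,\max_xD(x;F))$ and every sequence $\alpha_n\to\alpha$, the regions $D_n^{\alpha_n}$ converge almost surely to $D^\alpha(F)$ in Hausdorff distance.*

Definition 2.1 makes sense in any metric space.

THEOREM 4.3. *Let $X$ be a locally compact separable metric space of covering dimension $d<\infty$. Let $\mathscr C$ be an admissible class in $X$ with connected two-point regions, each member being the closure of its interior. Then Theorem 4.1 holds on $X$. If the sample regions are compact, the VC dimension of $\mathscr C$ is at most $2d+2$. If $X$ is compact, all its homotopy groups vanish.*

In particular, no such class exists on a sphere or a torus.

## APPENDIX A: PROOFS

Call a set *$\mathscr C$-convex* if it is an intersection of complements of members of $\mathscr C$. The empty intersection $\mathbf R^d$ is included. Then $R(S)$ is the smallest $\mathscr C$-convex set containing $S$. Every region is $\mathscr C$-convex, because

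$$D^\alpha(F)=\bigcap\{C^c:C\in\mathscr C,\ F(C)<\alpha\}.$$

In Lemmas A.1–A.3, $\mathscr C$ is admissible and its two-point regions are connected. A $\mathscr C$-convex set contains $R(x,y)$ whenever it contains $x$ and $y$, so **every $\mathscr C$-convex set is connected**.

LEMMA A.1. (i) *For $C\in\mathscr C$, the closed sets $C^*$ and $C^{**}$ are $\mathscr C$-convex and cover $\mathbf R^d$. Given $x\ne y$, one can choose $C$ with $x\notin C^*$ and $y\notin C^{**}$.*

(ii) *Every point has arbitrarily small compact $\mathscr C$-convex neighborhoods.*

(iii) *Given a compact set $B$ and $\varepsilon>0$, there is $\delta>0$ such that $R(S)$ is compact and has diameter less than $\varepsilon$ whenever the finite set $S$ lies within $\delta$ of one point of $B$.*

PROOF. (i) By D2, $C^\circ$ is a union of members, so its complement $C^*$ is $\mathscr C$-convex. By D1 the same holds for $C^{**}=\overline{C^\circ}\subset C$. These two sets cover $\mathbf R^d$. For $x\ne y$, D4 and D3 give $C$ with $x\in C^\circ$ and $y\notin C$.

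(ii) Take a sphere centered at $x$. By (i), each of its points is missed by a closed $\mathscr C$-convex neighborhood of $x$. A finite intersection of these neighborhoods misses the whole sphere. Being connected, it lies inside the sphere.

(iii) Apply (ii) and the compactness of $B$. □

LEMMA A.2. (i) *Assign a point $x_v$ to each vertex $v$ of a locally finite simplicial complex. Suppose $R_\sigma=R(\{x_v:v\in\sigma\})$ is compact for every simplex $\sigma$. Then the assignment extends to a continuous map $g$ with $g(\sigma)\subset R_\sigma$ for all $\sigma$.*

(ii) *Every nonempty compact $\mathscr C$-convex set $K$ is a retract of $\mathbf R^d$.*

PROOF. (i) By Lemma A.1(i), Theorem B.1 applies to the closed $\mathscr C$-convex subsets of $R_\sigma$. Hence any continuous map $\partial\sigma\to R_\sigma$ extends over $\sigma$. Since $R_\tau\subset R_\sigma$ for faces $\tau$ of $\sigma$, we can construct $g$ one skeleton at a time.

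(ii) We follow the construction of Dugundji (1951). Triangulate $K^c$ locally finitely, with $\operatorname{diam}\sigma\le\operatorname{dist}(\sigma,K)$. Send each vertex to a nearest point of $K$ and extend by (i). Let the map be the identity on $K$. A simplex meeting a small ball about $x\in K$ has all its vertex images close to $x$, so Lemma A.1(ii) gives continuity at $x$. □

LEMMA A.3. (i) *Every member of $\mathscr C$ equals the closure of its interior and is $\mathscr C$-convex.*

(ii) *If $S$ is a list of $d+2$ points and $R(S)$ is compact, then $S$ splits into two sublists $A,B$ with $R(A)\cap R(B)\ne\varnothing$. No member of $\mathscr C$ contains $A$ and misses $B$.*

PROOF. (i) Let $x\notin C^{**}$. We show that $x\notin C$. Choose a cube $Q=x+[-r,r]^d$ disjoint from $C^{**}$, so that $Q\subset\overline{C^c}$. Triangulate $Q$ finely and move each vertex slightly to a point of $C^c$.

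Lemmas A.1(iii) and A.2(i) give a continuous $g:Q\to C^c$ with $\|g(y)-y\|<r$. By Brouwer's theorem, $y\mapsto x+y-g(y)$ has a fixed point in $Q$. Thus $x\in g(Q)\subset C^c$. It follows that $C=C^{**}$, which is $\mathscr C$-convex.

(ii) Apply Lemma A.2(i) to a $(d+1)$-simplex whose vertices are assigned the points of $S$. The topological Radon theorem [Bajmóczy and Bárány (1979)] states that a continuous map of this simplex into $\mathbf R^d$ sends some two disjoint faces to intersecting sets. Enlarging the faces to complementary ones gives $A$ and $B$. A member $C$ containing $A$ and missing $B$ would satisfy $R(A)\subset C$, by (i), and $R(B)\subset C^c$. This is impossible. □

We begin with Theorem 4.1, since the other proofs use it.

PROOF OF THEOREM 4.1. We first pass to a countable subclass. For each $k\ge0$, apply the Lindelöf property to the open sets $C^\circ\times(C^c)^k$, $C\in\mathscr C$. Together with D3, this gives a countable $\mathscr C_0\subset\mathscr C$ with the following property: if $x\in C\in\mathscr C$ and $C$ misses a finite set $S$, then $x$ is interior to a member of $\mathscr C_0$ that misses $S$. Put

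$$D_0(x;F)=\inf\{F(C):C\in\mathscr C_0,\ x\in C^\circ\}.$$

This function is upper semicontinuous in $x$. Taking for $S$ the observations outside $C$ shows that $D_n=D_0(\cdot;\widehat F_n)$ for every sample. Therefore

$$\sup_x|D_n(x)-D_0(x;F)|\le\Delta_n:=\sup_{C\in\mathscr C_0}|\widehat F_n(C)-F(C)|,\tag{A.1}$$

and $\Delta_n$ is measurable.

By Lemma A.1(ii), $\mathbf R^d$ has a countable Borel partition $E_1,E_2,\dots$ in which each $E_j$ lies in a compact $\mathscr C$-convex set. By Lemma A.3(ii), the countable class $\{C\cap E_j:C\in\mathscr C_0\}$ has VC dimension at most $d+1$. It therefore satisfies the uniform strong law [Vapnik and Červonenkis (1971)]. Summing over $j\le J$ and bounding the remainder gives

$$\limsup_n\Delta_n\le2F\Big(\bigcup_{j>J}E_j\Big)\quad\text{a.s.}$$

Letting $J\to\infty$ yields $\Delta_n\to0$ almost surely.

It remains to identify $D_0$. Clearly $D_0\ge D$. For any fixed $x\in C\in\mathscr C$, almost surely,

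$$D_0(x;F)=\lim_nD_n(x)\le\lim_n\widehat F_n(C)=F(C).$$

Hence $D_0=D$, and all assertions follow from (A.1). □

PROOF OF THEOREM 3.1. Each of (c) and (d) implies (b), and (b) implies (a). Assume (a).

Suppose that $x$ and $y$ lie in different components of the compact set $R(x,y)$. Then there is a bounded open set $V$ with $x\in V$, $y\notin\overline V$ and $\partial V\cap R(x,y)=\varnothing$. By D3, finitely many members that miss $x$ and $y$ cover $\partial V$. They also miss all $x',y'$ sufficiently close to $x,y$. So $R(x',y')$ is disconnected for all such pairs, contrary to (a).

Thus any two points of a $\mathscr C$-convex set lie in a connected subset of it. In particular all two-point regions are connected, and the results above apply.

By Theorem 4.1, $D^\alpha(F)$ is closed, and some sample $S$ satisfies $\sup_x|D_n(x)-D(x;F)|<\alpha$. Then $D^\alpha(F)\subset R(S)$, so $D^\alpha(F)$ is compact. Lemma A.2(ii) gives (c).

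For (d), order $R(x,y)$ by setting $z\preceq w$ when $z\in R(x,w)$. This relation is reflexive and transitive, and it is closed by D3. To check antisymmetry, let $z\ne w$ and take a member $C$ containing $z$ but not $w$. If $x\in C$, then $w\notin R(x,z)$. If $x\notin C$, then $z\notin R(x,w)$.

The least element is $x$, and each lower set $R(x,w)$ is connected. The theorem of Koch (1959) states that in a compact space with such a closed partial order, every point is joined to the least element by a compact connected chain. In a metric space this chain is an arc. Parametrize the arc from $x$ to $y$ increasingly. Then $\gamma(s)\in R(x,\gamma(t))$ for $s\le t$, and (d) follows because regions are $\mathscr C$-convex. □

PROOF OF THEOREM 3.2. Part (i) is Lemma A.3(ii).

By Levi (1951), the splitting property in that lemma implies Helly's property: finitely many $\mathscr C$-convex sets have a common point if every $d+1$ or fewer of them do. Apply this to the sets $R(A)$, where $A$ runs over the sublists containing more than $dn/(d+1)$ of the $n$ observations. Any $d+1$ such sublists share an observation, so the sets $R(A)$ have a common point $x$.

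A member containing fewer than $n/(d+1)$ observations misses one of these $R(A)$, and hence misses $x$. Thus $D_n(x)\ge1/(d+1)$. Theorem 4.1 now gives $\sup_xD(x;F)\ge1/(d+1)$ for every $F$. The supremum is attained because regions are compact. This proves (ii).

In (iii), every member containing a deepest point holds at least $(n+m)/(d+1)>m$ observations. It therefore meets $S$. □

PROOF OF THEOREM 3.3. (i) Suppose $R(x,y)$ is compact. By Lemma A.2(ii) and Brouwer's theorem, every continuous map of $R(x,y)$ into itself has a fixed point. By invariance, $z\mapsto x+y-z$ is such a map. Hence $(x+y)/2\in R(x,y)$.

Let $C\in\mathscr C$. By Lemmas A.1(ii) and A.3(i), the intersection of $C$ with a small closed ball about any of its points is closed under midpoints, and so is convex in the ordinary sense. A closed, connected, locally convex subset of $\mathbf R^d$ is convex [Tietze (1928)]. Thus $C$ is convex, and so is $C^*$.

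If $C\ne\varnothing,\mathbf R^d$, a hyperplane separates the nonempty convex sets $C^\circ$ and $C^*$. Since they partition $\mathbf R^d$, the set $C$ is a closed halfspace.

Let $N$ be the set of inward unit normals of these halfspaces. The inequality "$\ge$" in (i) is immediate. Point reflections generate all translations, so invariance gives $D_n(x)\le\widehat F_n\{y:u'y\ge u'x\}$ for every $u\in N$. Theorem 4.1 transfers this bound to $F$.

(ii) The last inequality now holds for every unit vector $u$. □

PROOF OF THEOREM 3.4. A wall $\partial C=C\cap C^*$ is $\mathscr C$-convex. So are its two *sides* $C^\circ$ and $C^c$, and their closures. Call an intersection of walls a *flat*, including $\mathbf R^d$, and let $\langle S\rangle$ be the smallest flat containing $S$. For $x\ne y$, D4, D3 and D2 give a wall through $x$ that misses $y$. Thus points are flats.

*Step 1: chains of flats.* Let $E_0\subsetneq\dots\subsetneq E_k$ be nonempty flats. We construct by induction a continuous map $h_k:[0,1]^k\to E_k$ that sends opposite facets to disjoint sets. The case $k=0$ is trivial.

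Choose a wall $W\supset E_{k-1}$ and a point $y\in E_k\setminus W$. By L2 and connectedness, every $p\in E_{k-1}$ is a limit of points of $R(p,y)\subset E_k$ lying on the side of $W$ that contains $y$. Triangulate $[0,1]^{k-1}$ finely, and triangulate its product with $[0,1]$ using only the vertices $(v,0)$ and $(v,1)$. Send $(v,0)$ to $h_{k-1}(v)$, and send $(v,1)$ to a nearby point of $E_k$ on that side.

Lemma A.2(i) gives $h_k$. It maps the bottom facet into $W$ and the top facet into a side of $W$. By Lemma A.1(iii), $h_k(t,s)$ can be made uniformly close to $h_{k-1}(t)$, so the other opposite facets still have disjoint images.

Cover the image of $h_k$ by finitely many small closed sets, with multiplicity at most $d+1$. Their preimages cover the cube, and none meets two opposite facets. By Lebesgue's covering theorem, such a cover has multiplicity at least $k+1$. Hence $k\le d$.

By L1, at most $d$ points span a proper flat. So to $j+1$ points, $j\le d$, we can add $d-j$ others, each enlarging the span. Consequently,

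$$\text{a chain of nonempty flats inside the span of }j+1\text{ points has at most }j+1\text{ members.}\tag{A.2}$$

*Step 2: lines.* Call $\langle x,y\rangle$, $x\ne y$, a *line*. By (A.2), a line is spanned by any two of its points, and a wall either contains it or meets it at most once.

Let $p\ne y$ lie on a line $\ell$, and let $\Sigma$ be the boundary of a cube centered at $p$. We claim that $p\in R(y,z)$ for some $z\in\Sigma$. Otherwise, for each $z\in\Sigma$, some member containing $p$ misses $y$ and a neighborhood of $z$. Triangulate $\Sigma$ finely and apply Lemma A.2(i) to the cone over it, sending the apex to $y$. The resulting map avoids $p$ and is close to the identity on $\Sigma$. This would contract $\Sigma$ in $\mathbf R^d\setminus\{p\}$, which is impossible.

The point $z$ lies on $\ell$. If a wall meets $\ell$ only at $p$, then $y$ and $z$ are on opposite sides of it, since sides are $\mathscr C$-convex. Such a wall exists. Hence $\ell\setminus\{p\}$ has exactly two components, namely its intersections with the two sides of any such wall.

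The line is connected, and it is locally connected by Lemma A.1(ii). A separable metric space with these properties, cut by every point into exactly two components, is homeomorphic to $\mathbf R$ [Ward (1936)]. Write $[x,y]$ for the interval between $x$ and $y$ on their line.

*Step 3: Peano's axiom.* Let $u\in[a,b]$ and $v\in[c,u]$. We show that $v\in[b,w]$ for some $w\in[a,c]$. This is clear if $a,b,c$ are collinear, or if $u$ or $v$ is an endpoint of its interval. Otherwise put $\Pi=\langle a,b,c\rangle$. By (A.2), every line in $\Pi$ is the intersection of $\Pi$ with a wall.

For a wall cutting out $\langle b,v\rangle$, Step 2 puts $c,u$ on opposite sides and $a,u$ on the same side. So this line meets $[a,c]$ at an interior point $w$. For a wall cutting out $\langle c,u\rangle$, the points $a,b$ are on opposite sides and $a,w$ are on the same side. So $[b,w]$ meets $\langle c,u\rangle$, necessarily at $v$.

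*Step 4: coordinates.* Cantwell and Kay (1978) prove the following. Suppose a set carries ordered lines isomorphic to $\mathbf R$, any two distinct points lie on exactly one line, Peano's axiom holds, and three points do not span the set. Then there is a bijection $T$ onto a convex subset $\Omega$ of a real vector space that carries lines to chords and preserves betweenness. These hypotheses hold by Steps 2 and 3, L1 and $d\ge3$.

A flat contains the line through any two of its points, so its image is a section of $\Omega$ by an affine subspace. Suppose a wall $W$ meets a flat $E$ without containing it. By Step 2, $E$ has points on both sides of $W$, and every interval joining the two sides meets $W$. Hence $T(E\cap W)$ has codimension one in $T(E)$.

Step 1 provides a maximal chain of $d+1$ flats from a point to $\mathbf R^d$. By maximality, each proper flat in it is cut from the next by a wall. Thus $\dim\Omega=d$. The set $\Omega$ is open in its affine hull because lines have no endpoints.

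Walls therefore correspond to hyperplane sections of $\Omega$, and their sides to sections by open halfspaces. By L1, every hyperplane meeting $\Omega$ occurs. Preimages of open halfspaces are then open, so $T$ is continuous. It is a homeomorphism by invariance of domain, and the formula for $D$ follows. □

PROOF OF THEOREM 4.2. (i) A countable class of VC dimension $V$ satisfies $E\Delta_n\le c_0\sqrt{V/n}$ for an absolute constant $c_0$ [Vershynin (2018), Section 8.3]. Here $V\le d+1$. The bounded differences inequality gives $P(\Delta_n>E\Delta_n+t/\sqrt n)\le e^{-2t^2}$. Now apply (A.1).

(ii) As $\varepsilon\downarrow0$, compactness gives $D^{\alpha-\varepsilon}(F)\to D^\alpha(F)$ in Hausdorff distance. Likewise $D^{\alpha+\varepsilon}(F)$ tends to the closure of $\{x:D(x;F)>\alpha\}$. If these two limits differ, then $\alpha$ is the supremum of $D(\cdot;F)$ over some open ball with rational center and radius. There are only countably many such $\alpha$. For all others, apply (2). □

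PROOF OF THEOREM 4.3. Lemmas A.1 and A.2(i) hold in $X$, with boundaries of small compact neighborhoods in place of spheres. Lemma A.3(i) follows from the hypothesis $C=C^{**}$.

By the Menger–Nöbeling theorem, $X$ embeds in $\mathbf R^{2d+1}$. Composing with this embedding gives Lemma A.3(ii) for $2d+3$ points. The VC bound follows, and the proof of Theorem 4.1 applies with $2d+2$ in place of $d+1$. The last assertion is Theorem B.1 with $K=X$. □

## APPENDIX B: FROM CONNECTEDNESS TO HIGHER CONNECTIVITY

THEOREM B.1. *Let $K$ be a compact metric space. Let $\mathscr K$ be a family of closed connected subsets that contains $K$ and is closed under intersections. Suppose that for any $x\ne y$ in $K$ there are $K^+,K^-\in\mathscr K$ with*

$$K=K^+\cup K^-,\qquad x\notin K^-,\qquad y\notin K^+.\tag{B.1}$$

*Then, for every $n\ge0$ and $L\in\mathscr K$, every continuous map of the $n$-sphere into $L$ extends to a continuous map of the $(n+1)$-ball into $L$.*

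The proof approximates $K$ by contractible subcomplexes of a cube. These are of the kind associated with the lopsided sets of Lawrence (1983).

PROOF. *Step 1: small members.* In (B.1), $K^+$ is a closed neighborhood of $x$ that misses $y$. By compactness, finite intersections of such sets give arbitrarily small neighborhoods of $x$ in $\mathscr K$. Hence, for every $\varepsilon>0$, there is $\delta>0$ such that

$$\text{every set of diameter at most }3\delta\text{ lies in a member of diameter less than }\varepsilon.\tag{B.2}$$

*Step 2: a finite model.* The set of pairs at distance at least $\delta$ is compact. So there are finitely many covers $K=K_i^+\cup K_i^-$, $1\le i\le m$, such that each of these pairs is separated by one of them as in (B.1). For $z\in[-1,1]^m$ put

$$K(z)=\bigcap_{i:z_i>-1}K_i^+\ \cap\bigcap_{i:z_i<1}K_i^-,\qquad Z=\{z:K(z)\ne\varnothing\}.$$

Each $K(z)$ has diameter at most $\delta$. It depends only on the open face of the cube containing $z$, and

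$$K(z')\subset K(z)\quad\text{for all }z'\text{ near }z.\tag{B.3}$$

Thus $Z$ is a subcomplex of the cube.

We claim that $Z$ is contractible. More generally, we show by induction on $m$ that $Z_m(L)=\{z:L\cap K(z)\ne\varnothing\}$ is contractible for every nonempty $L\in\mathscr K$. For $m=0$ it is a point. For $m\ge1$,

$$Z_m(L)=(Z^+\times\{1\})\cup(Z^0\times[-1,1])\cup(Z^-\times\{-1\}),$$

where $Z^\pm=Z_{m-1}(L\cap K_m^\pm)$ and $Z^0=Z_{m-1}(L\cap K_m^+\cap K_m^-)\subset Z^\pm$.

If one of $Z^\pm$ is empty, then $Z_m(L)$ is a copy of the other. Otherwise $L$ meets both $K_m^+$ and $K_m^-$. Being connected, it meets their intersection. So $Z^+$, $Z^-$ and $Z^0$ are all contractible. The parts of $Z_m(L)$ with $z_m\ge0$ and $z_m\le0$ deformation retract onto $Z^+$ and $Z^-$, and they intersect in a copy of $Z^0$. Their union is therefore contractible, which proves the claim.

Choose $\eta>0$ so that any subfamily of the sets $K_i^\pm$, all at distance less than $\eta$ from one point, has nonempty intersection. This is possible by compactness. Define

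$$\varphi_i(x)=\min\{1,\operatorname{dist}(x,K_i^-)/\eta\}-\min\{1,\operatorname{dist}(x,K_i^+)/\eta\}.$$

Every set in the intersection defining $K(\varphi(x))$ is at distance less than $\eta$ from $x$. So $\varphi$ maps $K$ continuously into $Z$. Also, $x\in K_i^\pm$ implies $K(\varphi(x))\subset K_i^\pm$. Hence

$$x\text{ is within }\delta\text{ of every point of }K(\varphi(x)).\tag{B.4}$$

*Step 3: reduction to small spheres.* We use induction on $n$, assuming the theorem for spheres of lower dimension. Let $\Delta$ be an $(n+1)$-simplex, let $f:\partial\Delta\to L$ be continuous, and let $\varepsilon>0$. We claim that $f$ extends to the $n$-skeleton of a triangulation of $\Delta$ of mesh less than $\varepsilon$, in such a way that the boundary of each $(n+1)$-simplex $\sigma$ maps into a member $L_\sigma\subset L$ of diameter less than $\varepsilon$.

The members contained in $L$ satisfy the hypotheses of the theorem, so we may take $L=K$. Choose $\delta$ as in (B.2) and construct $Z$ and $\varphi$. Since $Z$ is contractible, $\varphi\circ f$ extends to a continuous $G:\Delta\to Z$.

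By (B.3), we can triangulate $\Delta$ so finely that, for each simplex $\sigma$, all the sets $K(G(t))$, $t\in\sigma$, lie in a single $K(z)$. For each vertex $v\notin\partial\Delta$, choose $f(v)\in K(G(v))$. By (B.4), the set

$$A_\sigma=f(\sigma\cap\partial\Delta)\cup\{f(v):v\text{ a vertex of }\sigma\}$$

has diameter at most $3\delta$. Let $L_\sigma$ be the smallest member containing $A_\sigma$. It has diameter less than $\varepsilon$, and $L_\tau\subset L_\sigma$ for faces $\tau$ of $\sigma$. The induction hypothesis now extends $f$ successively over the remaining simplices of dimensions $1,\dots,n$, each $\tau$ being mapped into $L_\tau$. This proves the claim.

*Step 4: passage to the limit.* Apply Step 3 with $\varepsilon=1/2$. Then apply it inside each resulting $(n+1)$-simplex $\sigma$, with target $L_\sigma$ and $\varepsilon=1/4$, and continue in this way.

At stage $k$ we have a finite cover $\mathscr T_k$ of $\Delta$ by simplices with disjoint interiors. The map $f$ becomes defined on the union $E$ of the boundaries of the simplices of all stages, which is dense in $\Delta$. For $\sigma\in\mathscr T_k$, the set $f(\sigma\cap E)$ lies in $L_\sigma$ and so has diameter less than $2^{-k}$.

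Any two sufficiently close points of $E$ lie in simplices of $\mathscr T_k$ that coincide or share a boundary point. Their images are then within $2^{1-k}$ of each other. Thus $f$ is uniformly continuous on $E$, and it extends continuously to a map $\Delta\to L$. □
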